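\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Gap}{\mathsf{Gap}}

\title{Two Is the Approximation Threshold of the Linear-Cost Subtree-Transfer Distance under the Small Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear-cost subtree-transfer distance is the counterpart of the nni-distance for phylogenies whose edge-weights may differ. A $2$-approximation has been known since 1997, but NP-hardness was known only for trees with repeated leaf labels. We prove NP-hardness for distinct labels. Assuming the Small Set Expansion Hypothesis, we show that no constant ratio below $2$ is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Both results hold for binary trees in which all edges have the same weight. Without any assumption, we show that the distance can be estimated within some constant below $2$ in polynomial time if and only if a known gap version of Balanced Biclique is tractable. We also give a randomized polynomial-time algorithm with ratio $2-\Omega(1/\sqrt{\log n})$ for $n$ taxa.
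\end{abstract}

\section{Introduction}

A \emph{phylogeny} is a tree whose leaves are a set of taxa and whose edge-weights measure evolutionary change. Different data or reconstruction methods usually produce phylogenies that disagree in both topology and weights. One way to quantify the disagreement is the cheapest rearrangement of one tree into the other.

The classical rearrangement is the \emph{nearest neighbor interchange} (nni). It never changes a weight, so the weighted nni-distance is finite only if the two trees have the same multiset of edge-weights. The \emph{linear-cost subtree-transfer distance} of DasGupta et al.\ \cite{D97,D99} has no such restriction. An operation moves the attachment point of a subtree through the rest of the tree and pays for the distance travelled. Any two phylogenies on the same taxa can be compared in this way once their total weights are normalized.

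\subsection{Previous Results}

DasGupta et al.\ \cite{D00} proved that the nni-distance is NP-hard to compute and approximated its weighted version within $O(\log n)$. Gast and Hauptmann \cite{GH12} gave a parallel version of that algorithm. They asked whether the problem is APX-hard and whether the ratio can be improved.

In the unweighted model, the linear-cost subtree-transfer distance equals the nni-distance \cite{D99}. For the weighted model, DasGupta et al.\ \cite{D97,D99} gave a $2$-approximation, and they proved NP-hardness when leaf labels may repeat. Hon et al.\ \cite{Hon00} extended both results to trees of arbitrary degree. Two questions were left open (see \cite{D08}):
\begin{enumerate}
\item Is the weighted distance NP-hard to compute when the leaf labels are distinct?
\item Can the approximation ratio $2$ be improved?
\end{enumerate}
We know of no later progress on either question.

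\subsection{Our Work}

We prove the following for the weighted linear-cost subtree-transfer distance.
\begin{itemize}
\item It is NP-hard to compute for distinct labels, even if all edges of both input trees have the same weight (Theorem~\ref{thm:np}).
\item Assuming the Small Set Expansion Hypothesis and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm has ratio $2-\eps$ on these inputs, for any fixed $\eps>0$ (Theorem~\ref{thm:hard}).
\item Its value can be estimated within some constant below $2$ in polynomial time if and only if the biclique problem $\Gap_\delta$ of Definition~\ref{def:gap} is solvable in polynomial time for some $\delta$ (Theorem~\ref{thm:equiv}). So any proof that $2$ is optimal also proves that problem hard.
\item A randomized polynomial-time algorithm finds a sequence of transfers within ratio $2-\Omega(1/\sqrt{\log n})$ (Theorem~\ref{thm:alg}).
\end{itemize}
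Only the second result is conditional. We make no claim about the nni-distance itself. It differs from our distance even on equally weighted inputs, because our intermediate trees may have arbitrary weights.

The proofs treat weight as a mass that moves between edges. After a decomposition along shared edges, a unit of mass can always go from an old edge to a new one in two steps, through a buffer. To move it in one step, old and new edges must coexist in one tree. The factor $2$ therefore depends on whether there are heavy sets of old and new edges that are compatible with each other.

Several ingredients have precedents. The ordering problem of Section~\ref{sec:encode} is a form of independent set reconfiguration in bipartite graphs \cite{LM19}. A similar ordering gap underlies the factor-$2$ hardness of Bansal and Khot \cite{BK09} for scheduling. A passage from two classes to many ordered blocks, which we need in Section~\ref{sec:amplify}, also occurs in \cite{Mold}. Karakostas \cite{Kar09} used techniques for balanced cuts to obtain ratio $2-\Omega(1/\sqrt{\log n})$ for Vertex Cover.

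Section~\ref{sec:prelim} introduces the model and the bounds behind the ratio $2$. Sections~\ref{sec:encode} and~\ref{sec:amplify} contain the hardness results, and Sections~\ref{sec:exploit} and~\ref{sec:find} the algorithms.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a set of $n\ge3$ taxa.

\begin{Def}[\cite{D99}]
A \emph{phylogeny} is an unrooted tree with internal nodes of degree $3$, leaves labeled bijectively by $X$, and nonnegative edge-weights. A \emph{subtree transfer} detaches one edge, together with the subtree behind it, from an internal node. The other two edges at that node are merged and their weights added. The detached edge is then attached to a point of an edge of the remaining tree, dividing the weight of that edge into two nonnegative parts. The \emph{cost} is the distance between the old and the new attachment point.

For phylogenies $T_1,T_2$ of equal total weight, $d(T_1,T_2)$ is the infimum of the total cost of a sequence of transfers that turns $T_1$ into $T_2$.
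\end{Def}

Input weights are rational. Since $d$ scales with the weights, we do not normalize the total. An algorithm \emph{estimates $d$ within ratio $\alpha$} if it returns a number $D$ with $d\le D\le\alpha d$. An $\alpha$-approximation that returns a sequence of transfers is a special case.

Every edge induces a \emph{split}, a partition of $X$ into two nonempty \emph{sides}. A split is \emph{trivial} if one side is a single taxon. Two splits are \emph{compatible} if a side of one is disjoint from a side of the other; otherwise they \emph{cross}. A pairwise compatible family that contains the trivial splits is the edge set of a unique tree without nodes of degree $2$, and this tree can be refined to a binary one \cite{SS03}.

A \emph{weighting} is a nonnegative function $w$ on splits whose support $\supp w$ is pairwise compatible. Every phylogeny defines a weighting. We write $w(\cA)$ for the total weight of a family $\cA$ of splits.

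\begin{Def}
Let $S,S'$ be distinct compatible splits, and let $P,P'$ be their disjoint sides. A split \emph{separates} $S$ and $S'$ if one of its sides properly contains $P$ and the other properly contains $P'$.

Suppose that $\supp w\cup\{S,S'\}$ is pairwise compatible and no split of $\supp w$ separates $S$ and $S'$. A \emph{shift} from $S$ to $S'$ subtracts an amount $0<x\le w(S)$ from $w(S)$ and adds it to $w(S')$. Its cost is $x$.
\end{Def}

In a tree, the separating splits are the edges strictly between $S$ and $S'$. A trivial split never separates. Every shift can be reversed at the same cost.

\begin{Lem}\label{lem:shift}
If $T_1,T_2$ have weightings $w_1,w_2$, then $d(T_1,T_2)$ is the infimum of the cost of a sequence of shifts from $w_1$ to $w_2$.
\end{Lem}
\begin{proof}
Follow the attachment point during a transfer. While it moves inside one edge of the remaining tree, weight passes between the two parts of that edge. This is a shift of the same cost. When the point passes a node, the weighting does not change.

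Conversely, consider a shift from $S$ to $S'$, with disjoint sides $P,P'$, and let $P''=X\setminus(P\cup P')$. A split that is compatible with $S$ and $S'$ and does not separate them has a side contained in $P$, $P'$ or $P''$. So there is a phylogeny with weighting $w$ in which the subtrees on $P,P',P''$ meet at one node. Moving the subtree on $P''$ by $x$ along the edge $S$ performs the shift. Finally, two phylogenies with the same weighting are connected by nni-operations on edges of weight $0$, and these are transfers of cost $0$.
\end{proof}

From now on we work with weightings and write $d(w_1,w_2)$. Our basic way of moving mass is the following. Fix a \emph{root} taxon $\rho$, and identify each split with its \emph{cluster}, the side that avoids $\rho$.

\begin{Lem}\label{lem:sweep}
Let $s,t$ be weightings of total weight $M$. List $\supp s$ as $S_1,\dots,S_p$ with every cluster before its proper subsets, and $\supp t$ as $U_1,\dots,U_q$ with every cluster after its proper subsets. Put $s_{>i}=\sum_{i'>i}s(S_{i'})$ and $t_{<j}=\sum_{j'<j}t(U_{j'})$. If $0\le h\le M$ and
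\begin{equation}\label{eq:sweep}
 s_{>i}+t_{<j}\ge h\qquad\text{whenever }S_i\cap U_j\ne\emptyset,
\end{equation}
then $d(s,t)\le 2M-h$. In particular, $d(s,t)\le2M$ always holds.
\end{Lem}
\begin{proof}
The trivial split with cluster $Z=X\setminus\{\rho\}$ serves as a buffer.

\emph{Phase 1.} Shift the mass of $S_1,S_2,\dots$ to $Z$, in this order, until mass $h$ is left in the list. Mass that already lies on $Z$ is counted as shifted. A split that separates $S_i$ from $Z$ is a proper superset of $S_i$ other than $Z$, so it is empty by then. The cost is at most $M-h$.

\emph{Phase 2.} Repeatedly shift as much as possible from the first $S_i$ with mass left to the first $U_j$ that has not reached $t(U_j)$. The mass left in the first list and the mass placed in the second always sum to $h$. Hence $s_{>i}+t_{<j}<h$, and \eqref{eq:sweep} gives
\[
 S_{i'}\cap U_{j'}=\emptyset\qquad\text{for all }i'\ge i,\ j'\le j .
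\]
The current support consists of some of these clusters and possibly $Z$, so all splits involved are compatible. A cluster that separates $S_i$ and $U_j$ properly contains one of them and is disjoint from the other. This is not true of $Z$. By the two orders and the disjointness above, it is not true of any $S_{i'}$ with $i'\ge i$ or $U_{j'}$ with $j'\le j$ either. So the shifts are legal, and they cost $h$ in total.

\emph{Phase 3.} The current weighting is also obtained from $t$ by applying Phase 1 to the list $U_q,\dots,U_1$. Reverse those shifts, at cost at most $M-h$.
\end{proof}

\subsection{The Bounds Behind the Ratio Two}\label{sec:two}

The algorithm of \cite{D99} accounts for non-shared edges and for the weight that must pass through shared ones. We need a version of these bounds that is local to each part of the tree, so we give full proofs.

Fix weightings $w_1,w_2$ of equal total weight. A split is \emph{shared} if it is trivial or has positive weight in both. A shared split $c$ is compatible with both supports. We say that a split \emph{lies in} a side $Q$ of $c$ if it has a side properly contained in $Q$. Every split other than $c$ that is compatible with $c$ lies in exactly one side of $c$.

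Let $w[Q]$ be the weight of the splits that lie in $Q$, and put $f(Q)=w_2[Q]-w_1[Q]$. Since the totals agree,
\begin{equation}\label{eq:flow}
 f(Q)+f(X\setminus Q)=w_1(c)-w_2(c).
\end{equation}
With $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, define the \emph{price} of $c$ as
\[
 \pi(c)=w_1(c)-f(Q)^+-f(X\setminus Q)^+=w_2(c)-f(Q)^--f(X\setminus Q)^- .
\]
We call $c$ \emph{solid} if $\pi(c)\ge0$. A trivial split has price $\min(w_1(c),w_2(c))$ and is solid.

Let $\cD$ be a set of nontrivial solid splits, and consider the tree whose edges are the solid splits outside $\cD$. Its internal nodes are the \emph{$\cD$-regions}. The edges at a region $\Gamma$ are its \emph{ports}, and the sets of taxa behind them are its \emph{blocks}. The \emph{splits of $\Gamma$} are those whose sides are unions of blocks; those that are not ports are \emph{inner}. A split that is compatible with the tree but is not one of its edges is inner for exactly one region.

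Regard the blocks of $\Gamma$ as taxa, and define weightings $s_\Gamma,t_\Gamma$ on them. On inner splits they agree with $w_1$ and $w_2$, respectively. For a port $c$ with block $X\setminus Q$, put $s_\Gamma(c)=f(Q)^+$ and $t_\Gamma(c)=f(Q)^-$.

The total weight of $w_i$ is its weight on the inner splits plus the sum of $w_i(c)+w_i[X\setminus Q]$ over the ports. By \eqref{eq:flow}, the inner weight therefore increases from $w_1$ to $w_2$ by the sum of $f(Q)$ over the ports. So $s_\Gamma$ and $t_\Gamma$ have the same total, the \emph{mass} $M_\Gamma$.

The $\emptyset$-regions are called \emph{cells}, and $\Lambda$ denotes their total mass. A $\cD$-region $\Gamma$ arises by merging cells along splits of $\cD$. The function $s_\Gamma$ is the sum of the functions $s_R$ of these cells plus the prices of those splits, and likewise for $t_\Gamma$. In particular,
\begin{equation}\label{eq:mass}
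 \sum_\Gamma M_\Gamma=\Lambda+\pi(\cD).
\end{equation}

\begin{Lem}\label{lem:upper}
For every $\cD$ we have $d(w_1,w_2)\le\sum_\Gamma d(s_\Gamma,t_\Gamma)$, where $\Gamma$ ranges over the $\cD$-regions.
\end{Lem}
\begin{proof}
Let $u$ equal $\pi$ on the solid splits outside $\cD$, and $0$ elsewhere. Then $u\ge0$, $w_1=u+\sum_\Gamma s_\Gamma$ and $w_2=u+\sum_\Gamma t_\Gamma$. Transform the summands one after another. While we work on $\Gamma$, every split in the support that is not inner for $\Gamma$ has a side contained in a single block of $\Gamma$. Such a split is compatible with all splits of $\Gamma$ and separates no two of them. So every shift stays legal.
\end{proof}

\begin{Lem}\label{lem:lower}
Consider a sequence of shifts from $w_1$ to $w_2$, and let $\cD$ be the set of nontrivial solid splits that have weight $0$ at some time. Then every shift is between two splits of exactly one $\cD$-region. The shifts of region $\Gamma$ have total cost $\cost(\Gamma)\ge M_\Gamma$.
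\end{Lem}
\begin{proof}
Let $c$ be a shared split that is trivial or always positive. Every split used in the sequence is compatible with $c$, and no shift goes from one side of $c$ to the other. So $c$ sends at least $f(Q)^+$ into each of its sides $Q$.

This applies to all solid splits outside $\cD$. None of them separates the two splits of a shift, which proves the first claim. Also, every port $c$ of $\Gamma$ sends at least $s_\Gamma(c)$ by shifts of $\Gamma$.

Now let $S$ be inner for $\Gamma$. If $S$ has weight $0$ at some time, it sends at least $w_1(S)$. Otherwise $S$ is shared but not solid, and it sends at least $w_1(S)-\pi(S)>w_1(S)$ by the first paragraph. Summing over all splits of $\Gamma$ gives the bound.
\end{proof}

Lemmas~\ref{lem:sweep}--\ref{lem:lower} and \eqref{eq:mass} recover the known ratio.

\begin{Thm}[cf.\ \cite{D99}]\label{thm:two}
$\Lambda\le d(w_1,w_2)\le2\Lambda$.
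\end{Thm}

\section{Approximability of the Subtree-Transfer Distance}

All bipartite graphs below have two sides $A,B$ of equal size. An \emph{independent pair of size $k$} consists of sets $P\subseteq A$ and $Q\subseteq B$, each with at least $k$ vertices, that have no edge between them.

\subsection{Encoding Bipartite Graphs}\label{sec:encode}

\begin{Def}
Let $G$ be bipartite with $N$ vertices per side. Given orderings $x_1,\dots,x_N$ of $A$ and $y_1,\dots,y_N$ of $B$, the \emph{value} of an edge $x_iy_j$ is $(N-i)+(j-1)$. Let $h(G)$ be the largest integer $h\le N$ such that, for some orderings, every edge has value at least $h$.
\end{Def}

The value counts the vertices after $x_i$ and the vertices before $y_j$, in analogy with \eqref{eq:sweep}.

\begin{Lem}\label{lem:encode}
Let $G$ have $N$ vertices per side and a maximum matching of size $\nu$, and put $m=2N-\nu$. For every integer $L\ge1$ one can construct, in time polynomial in $N$ and $L$, phylogenies $T_1,T_2$ with all edge-weights $1$ such that
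\[
 L\bigl(2m-h(G)\bigr)\le d(T_1,T_2)\le L\bigl(2m-h(G)\bigr)+6m^2 .
\]
\end{Lem}
\begin{proof}
\emph{Padding.} If $\nu<N$, add $N-\nu$ new vertices to each side and join them to the whole opposite side. The resulting graph $G'$ has $m$ vertices per side and a perfect matching. We claim that $h(G')=h(G)$.

Put the new vertices first in $A$ and last in $B$. Then old edges keep their values and new edges have value at least $N$, so $h(G')\ge h(G)$.

Conversely, take any orderings for $G'$. The edge from the last new vertex of $A$ to the first vertex of $B$ has value at most $N$, so $h(G')\le N$. For an old edge $xy$, let $x^*$ be the last among $x$ and the new vertices of $A$. Let $y^*$ be the first among $y$ and the new vertices of $B$. Then $x^*y^*$ is an edge of $G'$, and its value counts only old vertices after $x$ or before $y$. So $xy$ has at least this value in the induced orderings for $G$. This proves the claim.

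We may thus assume that $G$ has $m$ vertices per side and a perfect matching. Let $E$ be its edge set, let $e(v)$ be the matching edge at $v$, and write $h=h(G)$.

\emph{The trees.} The taxa are a root $\rho$, the vertices of $G$, the edges of $G$, and $L$ taxa $(e,1),\dots,(e,L)$ for each matching edge $e$. The \emph{chain} of a vertex $v$ consists of the $L$ nested clusters
\[
 C_v^\ell=\{v\}\cup\{e\in E: v\in e\}\cup\{(e(v),1),\dots,(e(v),\ell)\},\qquad 1\le\ell\le L.
\]
Write $C_v=C_v^L$. The sets $C_x$ with $x\in A$ are pairwise disjoint, and so are the sets $C_y$ with $y\in B$. Let $T_1$ be any binary tree containing the chains of $A$, and $T_2$ any binary tree containing the chains of $B$. Give every edge weight $1$.

If $xy\notin E$, then $C_x\cap C_y=\emptyset$. If $xy\in E$, every cluster of the chain of $x$ crosses every cluster of the chain of $y$, as the four taxa $x$, $y$, $xy$ and $\rho$ show. Each tree has $M=mL+|E|+2m-2\le mL+3m^2$ internal edges.

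\emph{Upper bound.} The trivial splits have the same weights in both trees and obstruct no shift, so we may ignore their weights. Take optimal orderings for $G$. List the nontrivial clusters of $T_1$ in groups: first those contained in no $C_x$, then those contained in $C_{x_1}$, in $C_{x_2}$, and so on. Sort each group by decreasing size. List the nontrivial clusters of $T_2$ by taking those contained in $C_{y_1}$, in $C_{y_2}$, and so on, and then the rest. Sort each of these groups by increasing size.

Suppose that a cluster $S$ of $T_1$ meets a cluster $U$ of $T_2$. If $S$ is in the first group or $U$ in the last, the left side of \eqref{eq:sweep} is at least $Lm\ge Lh$. Otherwise $S\subseteq C_{x_i}$ and $U\subseteq C_{y_j}$ for an edge $x_iy_j$, and the left side is at least $L(m-i)+L(j-1)\ge Lh$. Lemma~\ref{lem:sweep} gives $d(T_1,T_2)\le2M-Lh$, as required.

\emph{Lower bound.} Consider any sequence of shifts from $T_1$ to $T_2$. Call a vertex \emph{present} when its chain has positive weight. Every $y\in B$ is initially absent and finally present. Let $\theta(y)$ be the last shift that makes $y$ present after an absence. These shifts are distinct, and we order $B$ as $y_1,\dots,y_m$ by their times. Order $A$ as $x_1,\dots,x_m$ by the smallest index of a neighbor.

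Let $x_iy_j$ be an edge. Each of $x_1,\dots,x_i$ has a neighbor among $y_1,\dots,y_j$. Just before the shift $\theta(y_j)$, the vertices $y_1,\dots,y_{j-1}$ are present, and the support is compatible with a cluster of the chain of $y_j$. Hence $x_1,\dots,x_i$ are absent at that time, and the earlier shifts have cost at least $Li$.

Each of $y_j,\dots,y_m$ is absent at that time or later, and its chain ends with weight $L$. So the remaining shifts cost at least $L(m-j+1)$. The total is at least
\[
 L\bigl(2m-[(m-i)+(j-1)]\bigr).
\]
The matching edges have average value $m-1$, so the smallest value of an edge is below $m$ and hence at most $h$. Choosing such an edge completes the proof.
\end{proof}

An edge $x_iy_j$ has value at least $N-1$ exactly when $i\le j$. So $h(G)\ge N-1$ if and only if the biadjacency matrix of $G$ can be made triangular by independent permutations of its rows and columns. Fertin, Rusu and Vialette \cite{FRV15} proved that deciding this for a square $0/1$-matrix is NP-complete. With $L=6m^2+1$, Lemma~\ref{lem:encode} gives $\lfloor d(T_1,T_2)/L\rfloor=2m-h(G)$. This answers the first question.

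\begin{Thm}\label{thm:np}
Computing $d(T_1,T_2)$ is NP-hard for phylogenies with distinct leaf labels, even if all edges of $T_1$ and $T_2$ have the same weight.
\end{Thm}

\subsection{Amplifying the Gap}\label{sec:amplify}

\begin{Def}\label{def:gap}
Let $0<\delta<1/4$ be rational. An instance of $\Gap_\delta$ is a bipartite graph with $N$ vertices per side. It is a \emph{yes-instance} if it has an independent pair of size $(\frac12-\delta)N$, and a \emph{no-instance} if it has no independent pair of size $\delta N$. The task is to accept all yes-instances and reject all no-instances.
\end{Def}

Independent pairs are the bicliques of the bipartite complement, so this is a gap version of Balanced Biclique.

The \emph{Small Set Expansion Hypothesis} of Raghavendra and Steurer \cite{RS10} concerns regular edge-weighted graphs. It states that for every $\eta>0$ there is $\gamma>0$ such that the following two cases are NP-hard to distinguish: some set containing a $\gamma$-fraction of the vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$. We use it only through the next theorem.

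\begin{Thm}[{Manurangsi \cite[Lemma 9]{Man17}}]\label{thm:man}
Assuming the Small Set Expansion Hypothesis, $\Gap_\delta$ is NP-hard for every $\delta$.
\end{Thm}

A single independent pair only guarantees that $h(G)$ is about $N/2$, whereas a factor $2$ requires about $N$. We therefore pass to a power. If $H$ has sides $A,B$, let $H^r$ have sides $A^r,B^r$, with two tuples adjacent when they are adjacent in every coordinate.

\begin{Lem}\label{lem:power}
Let $0<\eta<1/4$ be rational, $r=\lceil\eta^{-2}\rceil$ and $\delta=\eta/r$. Let $H$ be an instance of $\Gap_\delta$, and let $G=H^r$ have $N$ vertices per side.
\begin{enumerate}
\item If $H$ is a yes-instance, then $h(G)\ge(1-3\eta)N$.
\item If $H$ is a no-instance, then $h(G)<2\eta N$, and $G$ has a matching of size greater than $(1-\eta)N$.
\end{enumerate}
\end{Lem}
\begin{proof}
1. Let $P,Q$ be the independent pair of $H$. For $x\in A^r$ let $\sigma(x)$ be the number of coordinates in $P$. For $y\in B^r$ let $\sigma(y)$ be the number of coordinates outside $Q$. Every edge $xy$ of $G$ satisfies $\sigma(x)\le\sigma(y)$.

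Order both sides by increasing $\sigma$. An edge whose end in $A^r$ has $\sigma=k$ then has value at least
\[
 N\bigl(\Pr[\sigma(x)>k]+\Pr[\sigma(y)<k]\bigr),
\]
where $x$ and $y$ are uniformly random. Let $Y$ be the number of heads in $r$ fair coin tosses. A coordinate of $x$ is counted with probability at least $\frac12-\delta$, and a coordinate of $y$ with probability at most $\frac12+\delta$. Coupling the coordinates with the coins gives
\[
 \Pr[\sigma(x)>k]\ge\Pr[Y>k]-r\delta,\qquad \Pr[\sigma(y)<k]\ge\Pr[Y<k]-r\delta .
\]
Since $\Pr[Y=k]\le r^{-1/2}\le\eta$, the value is at least $(1-3\eta)N$.

2. We show by induction on $k$ that any sets $F\subseteq A^k$ and $F'\subseteq B^k$ of density at least $k\delta$ are joined by an edge of $H^k$. For $k=1$ this is the assumption. For $k>1$, let $P$ be the set of first coordinates whose fiber in $F$ has density at least $(k-1)\delta$. The density of $F$ is at most that of $P$ plus $(k-1)\delta$, so $P$ has density at least $\delta$. Define $Q$ from $F'$ in the same way. Some edge of $H$ joins $P$ and $Q$, and the fibers over its ends are joined by induction.

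For $k=r$ this says that $G$ has no independent pair of size $\eta N$. In any orderings, an edge therefore joins the last $\lceil\eta N\rceil$ vertices of $A^r$ to the first $\lceil\eta N\rceil$ vertices of $B^r$. Its value is less than $2\eta N$. The vertices missed by a maximum matching form an independent pair, so fewer than $\eta N$ are missed on each side.
\end{proof}

\begin{Thm}\label{thm:hard}
For every $0<\eps<1$ there is $\delta$ such that a polynomial-time algorithm estimating $d$ within ratio $2-\eps$ yields a polynomial-time algorithm for $\Gap_\delta$. This holds even if the estimate is required only when all edges of both phylogenies have the same weight. Assuming the Small Set Expansion Hypothesis, no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
\end{Thm}
\begin{proof}
Choose a positive rational $\eta\le\eps/15$, and take $r,\delta$ from Lemma~\ref{lem:power}. Given $H$, construct $G=H^r$, with $N$ vertices per side, and a maximum matching of size $\nu$. If $\nu\le(1-\eta)N$, then $H$ is not a no-instance and we accept.

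Otherwise apply Lemma~\ref{lem:encode} with $L=\lceil6m^2/\eta\rceil$. Here $N\le m\le(1+\eta)N$. For a yes-instance,
\[
 d(T_1,T_2)\le LN\bigl(2(1+\eta)-(1-3\eta)+\eta\bigr)=(1+6\eta)LN .
\]
For a no-instance, $d(T_1,T_2)\ge(2-2\eta)LN$. Since $(2-\eps)(1+6\eta)<2-2\eta$, the estimate distinguishes the two cases. The last statement follows from Theorem~\ref{thm:man}.
\end{proof}

\subsection{Exploiting Compatible Pairs}\label{sec:exploit}

We now show that independent pairs are the only obstacle to a ratio below $2$, for arbitrary input trees.

\begin{Def}
A \emph{compatible pair of weight $\mu$} for weightings $s,t$ consists of families $\cA\subseteq\supp s$ and $\cB\subseteq\supp t$ with $s(\cA)\ge\mu$ and $t(\cB)\ge\mu$, such that no split of $\cA$ crosses a split of $\cB$.
\end{Def}

The two families may be interleaved with each other and with other edges, so their mass cannot simply be moved across. A constant fraction can nevertheless be saved.

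\begin{Lem}\label{lem:save}
If $s,t$ have total weight $M$ and a compatible pair of weight $\mu$, then $d(s,t)\le2M-\mu/5$.
\end{Lem}
\begin{proof}
Assume $\mu>0$, and take a binary tree that contains $\cA\cup\cB$. Every internal node divides the edges into three \emph{branches}. Call a branch \emph{$s$-heavy} if its splits in $\cA$ have $s$-weight at least $\mu/5$, and \emph{$t$-heavy} if its splits in $\cB$ have $t$-weight at least $\mu/5$. Every internal node has a branch of each kind.

Suppose that some node has an $s$-heavy branch and a different $t$-heavy branch. Let $P$ and $Q$ be their sets of taxa, and choose the root $\rho$ in the third branch. List $\supp s$ with the clusters contained in $P$ last, and sort both parts of the list by decreasing size. List $\supp t$ with the clusters contained in $Q$ first, and sort both parts by increasing size. If $S_i$ meets $U_j$, then $S_i\not\subseteq P$ or $U_j\not\subseteq Q$. In the first case $s_{>i}\ge\mu/5$, and in the second $t_{<j}\ge\mu/5$. So Lemma~\ref{lem:sweep} applies with $h=\mu/5$.

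Otherwise every internal node has one branch that is heavy in both senses and two that are heavy in neither. Let each internal node point to its heavy branch. Following the pointers leads to an edge $c$ to which all its internal ends point. All other edges lie in at most four branches that are not heavy, so $s(c),t(c)\ge\mu/5$.

Shift all other mass of $s$ to $c$, in order of increasing distance from $c$ in a tree containing $\supp s$. These shifts are legal and cost $M-s(c)$. Do the same for $t$ and reverse the shifts. The total is $2M-s(c)-t(c)\le2M-\mu/5$.
\end{proof}

Return to the cells of $w_1,w_2$. They cannot be treated independently, because an optimal sequence may empty a solid split of low price and move mass between cells. To detect this, put
\[
 \Phi(\cD)=20\,\pi(\cD)+\sum_{\Gamma}\ \max_{R\text{ cell of }\Gamma}M_R,
 \qquad \Phi=\min_{\cD}\Phi(\cD),
\]
where $\Gamma$ ranges over the $\cD$-regions.

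\begin{Lem}\label{lem:merge}
$\Phi$ and a minimizing set $\cD$ can be computed in polynomial time, and
\[
 d(w_1,w_2)\le2\Lambda-(\Lambda-\Phi)/10 .
\]
\end{Lem}
\begin{proof}
Root the tree of cells, and let $c_R$ be the split between a cell $R$ and its parent. Let $\mu,\mu'$ range over the masses of cells. Define $F(R,\mu)=\infty$ if $\mu<M_R$, and otherwise
\[
 F(R,\mu)=\sum_{R'\text{ child of }R}\min\Bigl\{F(R',\mu)+20\,\pi(c_{R'}),\ \min_{\mu'}\bigl(\mu'+F(R',\mu')\bigr)\Bigr\}.
\]
This is the optimum for the subtree of $R$ when the region containing $R$ is not charged and may contain only cells of mass at most $\mu$. Hence $\Phi=\min_\mu(\mu+F(R,\mu))$ for the root $R$.

Fix a minimizing $\cD$ and a $\cD$-region $\Gamma$. Let $\Lambda_\Gamma$ be the sum and $\mu_\Gamma$ the maximum of the masses of its cells. Divide these cells into two sets by always adding the next cell to the lighter set. Each set gets mass at least $(\Lambda_\Gamma-\mu_\Gamma)/2$.

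Splits of different cells are compatible. Moreover, $s_\Gamma\ge\sum_Rs_R$ and $t_\Gamma\ge\sum_Rt_R$, with sums over the cells of $\Gamma$. So the supports of $s_R$ in the first set and of $t_R$ in the second form a compatible pair of weight $(\Lambda_\Gamma-\mu_\Gamma)/2$ for $s_\Gamma,t_\Gamma$. By Lemmas~\ref{lem:upper} and~\ref{lem:save} and by \eqref{eq:mass},
\[
 d(w_1,w_2)\le2\Lambda+2\pi(\cD)-\frac1{10}\Bigl(\Lambda-\sum_\Gamma\mu_\Gamma\Bigr)=2\Lambda-\frac{\Lambda-\Phi}{10}.\qedhere
\]
\end{proof}

The next lemma is the converse: if the lower bound $\Lambda$ is nearly attained, one of the two savings is available.

\begin{Lem}\label{lem:dich}
Let $0<\delta<1/4$ and $\eps=\delta/200$. If $d(w_1,w_2)<(1+\eps)\Lambda$, then at least one of the following holds:
\begin{enumerate}
\item $\Phi\le(1-\delta/8)\Lambda$;
\item the cells $R$ for which $s_R,t_R$ have a compatible pair of weight $(1-\delta)M_R/2$ have total mass at least $\Lambda/2$.
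\end{enumerate}
\end{Lem}
\begin{proof}
Take a sequence of shifts of cost less than $(1+\eps)\Lambda$, passing through weightings $w^0,\dots,w^z$. Let $\cD$ be as in Lemma~\ref{lem:lower}. That lemma and \eqref{eq:mass} give $\pi(\cD)\le\eps\Lambda$. In each $\cD$-region $\Gamma$ choose a cell $R(\Gamma)$ of largest mass, its \emph{leader}.

Suppose that the first statement fails. Since $\Phi(\cD)\ge\Phi$, the leaders have total mass greater than $(1-\delta/8-20\eps)\Lambda\ge3\Lambda/4$. Therefore
\[
 \sum_\Gamma\bigl(\cost(\Gamma)-M_{R(\Gamma)}\bigr)<(\delta/8+21\eps)\Lambda\le\delta\Lambda/4 .
\]
All terms are nonnegative by Lemma~\ref{lem:lower}. So the leaders with $\cost(\Gamma)>(1+\delta)M_{R(\Gamma)}$ have total mass at most $\Lambda/4$, and the others have total mass at least $\Lambda/2$. It suffices to show that every leader $R=R(\Gamma)$ has a compatible pair of weight
\[
 \mu=M_R-\cost(\Gamma)/2 .
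\]

For a time $\theta$, let $\cA_\theta$ consist of the splits of $\supp s_R$ that are ports of $R$ or are positive in $w^\theta$. Define $\cB_\theta\subseteq\supp t_R$ in the same way. A split $S\in\supp s_R\setminus\cA_\theta$ has sent at least $s_R(S)$ up to time $\theta$. A split $U\in\supp t_R\setminus\cB_\theta$ receives at least $t_R(U)$ after time $\theta$. All these shifts belong to $\Gamma$, so
\[
 \cost(\Gamma)\ge\bigl(M_R-s_R(\cA_\theta)\bigr)+\bigl(M_R-t_R(\cB_\theta)\bigr).
\]
Thus at every time $s_R(\cA_\theta)\ge\mu$ or $t_R(\cB_\theta)\ge\mu$.

We have $s_R(\cA_0)=t_R(\cB_z)=M_R\ge\mu$. Let $\theta$ be the first time with $t_R(\cB_\theta)\ge\mu$. If $\theta=0$, take the pair $\cA_0,\cB_0$. Otherwise take $\cA_{\theta-1},\cB_\theta$. The pair is compatible, because the supports before and after one shift are compatible with each other, and the ports of $R$ cross no split of $R$.
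\end{proof}

\subsection{Finding Compatible Pairs}\label{sec:find}

For a cell $R$ with $M_R>0$ we define a bipartite graph $H_R$ with $N=\lceil4n/\delta\rceil$ vertices per side. One side consists of copies of the splits $S\in\supp s_R$. The number of copies of $S$ is $Ns_R(S)/M_R$, rounded up or down so that the total is $N$. The other side is built from $t_R$ in the same way. Two copies are adjacent if their splits cross.

A support has fewer than $2n$ splits, so rounding changes the number of copies of any family by less than $2n\le\delta N/2$. Consequently:
\begin{itemize}
\item[(a)] a compatible pair of weight $(1-\delta)M_R/2$ makes $H_R$ a yes-instance of $\Gap_\delta$;
\item[(b)] an independent pair of size $\delta N$ in $H_R$ gives a compatible pair of weight $\delta M_R/2$.
\end{itemize}

\begin{algorithm}[htb]
\KwIn{Weightings $w_1,w_2$, a number $0<\delta<1/4$, and a procedure \textsc{Test} for $\Gap_\delta$.}
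\KwOut{An estimate of $d(w_1,w_2)$.}
$\eps:=\delta/200$; compute the cells, $\Lambda$ and $\Phi$\;
\lIf{$\Phi\le(1-\delta/8)\Lambda$}{\Return $(2-\eps)\Lambda$}
\lForEach{cell $R$ with $M_R>0$}{run \textsc{Test} on $H_R$}
\lIf{the accepted cells have total mass at least $\Lambda/2$}{\Return $(2-\eps)\Lambda$}
\Return $2\Lambda$\;
\caption{\textsc{Below\_Two}\label{alg:below}}
\end{algorithm}

\begin{Lem}\label{lem:alg}
If \textsc{Test} accepts all yes-instances and rejects all no-instances, then Algorithm~\ref{alg:below} estimates $d$ within ratio $2-\delta/200$. If \textsc{Test} also supplies an independent pair of size $\delta N$ whenever it accepts, then a sequence of transfers costing at most the estimate can be built in time polynomial in the input size and $1/\delta$.
\end{Lem}
\begin{proof}
If the algorithm returns in line 2, then $d\le(2-\delta/80)\Lambda$ by Lemma~\ref{lem:merge}.

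Suppose that it returns in line 4. An accepted graph $H_R$ is not a no-instance, so by (b) its cell has a compatible pair of weight $\delta M_R/2$. Apply Lemma~\ref{lem:save} to the accepted cells and Lemma~\ref{lem:sweep} to the others. Lemma~\ref{lem:upper} with $\cD=\emptyset$ then gives $d\le(2-\delta/20)\Lambda$.

In both cases $d\le(2-\eps)\Lambda\le(2-\eps)d$ by Theorem~\ref{thm:two}.

If the algorithm reaches line 5, then by (a) both statements of Lemma~\ref{lem:dich} fail. Hence $d\ge(1+\eps)\Lambda$, and $d\le2\Lambda\le2d/(1+\eps)\le(2-\eps)d$.

The proofs of Lemmas~\ref{lem:sweep}, \ref{lem:upper}, \ref{lem:save} and~\ref{lem:merge} construct polynomially many shifts explicitly. The proof of Lemma~\ref{lem:shift} turns each shift into polynomially many transfers.
\end{proof}

Together with Theorem~\ref{thm:hard}, this gives an unconditional equivalence.

\begin{Thm}\label{thm:equiv}
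The following are equivalent.
\begin{enumerate}
\item For some $\eps>0$, the distance $d$ can be estimated within ratio $2-\eps$ in polynomial time.
\item For some $0<\delta<1/4$, the problem $\Gap_\delta$ can be solved in polynomial time.
\end{enumerate}
\end{Thm}

Finally, we implement \textsc{Test} for a slowly decreasing $\delta$. In a digraph with nonnegative arc costs, the cost of a partition $(V_1,V_2)$ of the vertices is the total cost of the arcs from $V_1$ to $V_2$. We use the following pseudo-approximation for Directed Balanced Separator.

\begin{Thm}[Agarwal et al.\ \cite{ACMM05}]\label{thm:acmm}
There are constants $0<\beta\le1/8$ and $K\ge1$ and a randomized polynomial-time algorithm with the following property. Suppose that a digraph on $p$ vertices has a partition of cost at most $z$ in which both parts have at least $p/8$ vertices. Then with high probability the algorithm finds a partition of cost at most $Kz\sqrt{\log p}$ in which both parts have at least $\beta p$ vertices.
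\end{Thm}

\begin{Lem}\label{lem:test}
Let $\delta\le\beta/(6K\sqrt{\log 2N})$. In a yes-instance of $\Gap_\delta$ with $N$ vertices per side, an independent pair of size $\delta N$ can be found with high probability in randomized polynomial time.
\end{Lem}
\begin{proof}
Compute a maximum matching, of size $\nu$. If $\nu\le(1-\delta)N$, return the unmatched vertices. Otherwise form a digraph on $A\cup B$. Every edge $xy$ with $x\in A$ gives an arc $x\to y$ of cost $N$. Every matching edge also gives an arc $y\to x$ of cost $1$.

Let $P,Q$ be an independent pair of size $(\frac12-\delta)N$. Consider $V_1=P\cup(B\setminus Q)$ and $V_2=(A\setminus P)\cup Q$. Both parts have at least $N/4$ of the $2N$ vertices. The arcs from $V_1$ to $V_2$ correspond to the matching edges with no end in $P\cup Q$. At least $|P|+|Q|-2(N-\nu)$ vertices of $P\cup Q$ are matched, and no two of them are matched to each other. So the partition costs at most
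\[
 2N-\nu-|P|-|Q|\le3\delta N .
\]

Theorem~\ref{thm:acmm} yields a partition $(V_1',V_2')$ of cost at most $\beta N/2$, in which both parts have at least $2\beta N$ vertices. It cuts no arc of cost $N$, so there is no edge between $P'=V_1'\cap A$ and $Q'=V_2'\cap B$. Every vertex of $V_1'\cap B$ is unmatched, or matched into $P'$, or the tail of a cut arc of cost $1$. Hence
\[
 2\beta N\le|V_1'|\le2|P'|+\delta N+\beta N/2 .
\]
As $\delta\le\beta/2$, this gives $|P'|\ge\beta N/2\ge\delta N$. The same count for $V_2'$ gives $|Q'|\ge\delta N$.
\end{proof}

\begin{Thm}\label{thm:alg}
There is a randomized polynomial-time algorithm that, given phylogenies $T_1,T_2$ of equal total weight on $n$ taxa, returns a sequence of subtree transfers from $T_1$ to $T_2$. With high probability its cost is at most $\bigl(2-\Omega(1/\sqrt{\log n})\bigr)\,d(T_1,T_2)$.
\end{Thm}
\begin{proof}
Let $\delta=c/\lceil\sqrt{\log n}\,\rceil$ for a small rational constant $c>0$. For $N=\lceil4n/\delta\rceil$ we have $\log2N=O(\log n+\log(1/c))$, so the condition of Lemma~\ref{lem:test} holds once $c$ is small enough. Let \textsc{Test} run that algorithm, and accept only if it obtains an independent pair of size $\delta N$. It never accepts a no-instance. By repetition, it accepts all yes-instances among the fewer than $n$ graphs $H_R$ with high probability. Now apply Lemma~\ref{lem:alg}.
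\end{proof}

\section{Summary}

The weighted linear-cost subtree-transfer distance is NP-hard to compute for distinct leaf labels. Its approximation ratio can be lowered to $2-\Omega(1/\sqrt{\log n})$ in randomized polynomial time. Estimating it within a constant below $2$ is equivalent to solving $\Gap_\delta$ for some $\delta$. Under the Small Set Expansion Hypothesis, this is impossible in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

We have not derived the threshold from $\mathrm{P}\ne\mathrm{NP}$ alone. By Theorem~\ref{thm:equiv}, that is exactly the task of deriving the hardness of $\Gap_\delta$, for every $\delta$, from $\mathrm{P}\ne\mathrm{NP}$. We also leave open whether the term $1/\sqrt{\log n}$ can be enlarged.

\begin{thebibliography}{99}

\bibitem{ACMM05} A.~Agarwal, M.~Charikar, K.~Makarychev and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In \emph{Proc.\ STOC}, 2005.

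\bibitem{BK09} N.~Bansal and S.~Khot. Optimal long code test with one free bit. In \emph{Proc.\ FOCS}, 2009.

\bibitem{D97} B.~DasGupta, X.~He, T.~Jiang, M.~Li, J.~Tromp and L.~Zhang. On distances between phylogenetic trees. In \emph{Proc.\ SODA}, 1997.

\bibitem{D99} B.~DasGupta, X.~He, T.~Jiang, M.~Li and J.~Tromp. On the linear-cost subtree-transfer distance between phylogenetic trees. \emph{Algorithmica} 25:176--195, 1999.

\bibitem{D00} B.~DasGupta, X.~He, T.~Jiang, M.~Li, J.~Tromp and L.~Zhang. On computing the nearest neighbor interchange distance. In \emph{Discrete Mathematical Problems with Medical Applications}, DIMACS Series 55. AMS, 2000.

\bibitem{D08} B.~DasGupta, X.~He, T.~Jiang, M.~Li, J.~Tromp and L.~Zhang. Nearest neighbor interchange and related distances. In \emph{Encyclopedia of Algorithms}. Springer, 2008.

\bibitem{FRV15} G.~Fertin, I.~Rusu and S.~Vialette. Obtaining a triangular matrix by independent row-column permutations. In \emph{Proc.\ ISAAC}, 2015.

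\bibitem{GH12} M.~Gast and M.~Hauptmann. Efficient parallel computation of nearest neighbor interchange distances. arXiv:1205.3402, 2012.

\bibitem{Hon00} W.-K.~Hon, M.-Y.~Kao, T.-W.~Lam, W.-K.~Sung and S.-M.~Yiu. Improved phylogeny comparisons: non-shared edges, nearest neighbor interchanges, and subtree transfers. In \emph{Proc.\ ISAAC}, 2000. Full version: arXiv:cs/0211009.

\bibitem{Kar09} G.~Karakostas. A better approximation ratio for the vertex cover problem. \emph{ACM Transactions on Algorithms} 5(4), 2009.

\bibitem{LM19} D.~Lokshtanov and A.~E.~Mouawad. The complexity of independent set reconfiguration on bipartite graphs. \emph{ACM Transactions on Algorithms} 15(1), 2019.

\bibitem{Man17} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

\bibitem{RS10} P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{Proc.\ STOC}, 2010.

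\bibitem{SS03} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University Press, 2003.

\bibitem{Mold} The approximation threshold for moldable precedence scheduling. Preprint, arXiv:2612.48269.

\end{thebibliography}

\end{document}
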